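# Greedy Matching Governs Diagonal Tensor Gradient Flow up to a Critical Initialization Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Yarotsky, Golikov and Gusev proved that gradient flow (GF) for canonical polyadic (CP) factorization of a diagonal tensor of order $\nu\ge3$ reduces to greedy bipartite matching when the initialization scale $\sigma$ tends to zero at fixed dimension $p$. They left open how small $\sigma$ must be when $p$ grows. We prove a non-asymptotic version of their theorem for width $O(p)$. For unit amplitudes, and up to powers of $\log p$, it applies for $\sigma\le p^{-1+1/\nu}$ if $\nu\ge4$ and for $\sigma\le p^{-4/3}$ if $\nu=3$. The Random Edge loss curve therefore holds in a joint limit, uniformly over all training times. We also prove that the curve fails once $\sigma$ exceeds $p^{-1+1/\nu}$ by a power of $\log p$. This determines the critical scale, up to logarithms, for every $\nu\ge4$. For $\nu=3$ a gap remains. For modular addition of three or more residues with complex weights, the critical scale is $p^{-1/2}$.

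## 1 Introduction [Appendix A1]

Small initialization can turn a nonlinear training trajectory into a sequence of discrete events. For diagonal tensors, Yarotsky, Golikov and Gusev [10] identified this sequence. Each pair of a model component and a target component carries a random clock, and GF learns the pairs selected by greedy matching of these clocks.

Their theorem sends $\sigma$ to zero before the dimension grows, so it covers no specific sequence $\sigma(p)$. Finding the weakest scaling that gives the same loss curve is posed as an open problem in [10, Section 6]. In growing dimension, competing clocks come within about $1/p$ of each other, and each weight interacts with about $p$ components. We control both effects.

**Relation to prior work.** The clocks and the fixed-dimension theorem are from [10]. The scale $p^{\nu-1}\sigma^\nu\asymp1$ appeared earlier in the formal classification of learning regimes in [9]. Greedy selection has been proved in other models with a fixed number of components [4], or with a number bounded by a small power of the dimension [7]. Here the number of target components equals the dimension.

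**Our contributions.**

- **Greedy matching at finite initialization.** We bound the distance between the GF output and the greedy staircase, with explicit dependence on $p$ and for unequal amplitudes (Theorem 1).
- **The critical scale.** We prove the loss curve in a joint limit, together with a converse. The exponents agree for all $\nu\ge4$ (Theorem 2).
- **Modular addition.** For three or more summands, the threshold is $p^{-1/2}$ up to logarithms (Corollary 1).

## 2 Setup and diagonal targets [Appendix A2]

**Model.** Let $\mathbb K\in\{\mathbb R,\mathbb C\}$. In each mode $a\in[\nu]$, fix an orthonormal basis $(e_i^{(a)})$ of $\mathbb K^p$, and write $\mathbf E_i=\bigotimes_ae_i^{(a)}$. The target, model and loss are

$$T=\sum_{i=1}^p\lambda_i\mathbf E_i,\qquad \widehat T=\sum_{k=1}^H\widehat T_k,\quad \widehat T_k=\bigotimes_a u_k^{(a)},\qquad L=\tfrac12\|T-\widehat T\|_F^2. \tag{1}$$

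As in [10], the index $k$ labels *atoms* and $i$ labels *sectors*. The amplitudes $\lambda_i$ are positive, with maximum $\lambda$, minimum $\lambda_{\min}$ and ratio $\kappa=\lambda/\lambda_{\min}$.

The weights follow $du/dt=-\nabla L$ for the real Euclidean structure. They start at $\sigma$ times independent standard Gaussian vectors over $\mathbb K$.

Let $y_{ki}\in\mathbb K^\nu$ have entries $\langle e_i^{(a)},u_k^{(a)}\rangle/\sigma$, and put $g_{ki}=y_{ki}(0)$. For $z\in\mathbb K^\nu$, define

$$\pi(z)=\prod_az^{(a)},\qquad N(z)^{(a)}=\prod_{a'\ne a}\overline{z^{(a')}}.$$

In the slow time $\theta=\sigma^{\nu-2}t$, GF reads

$$\dot y_{ki}=\lambda_iN(y_{ki})-\sigma^\nu\sum_jB_{kj}y_{ji},\qquad B_{kj}^{(a)}=\prod_{a'\ne a}G_{kj}^{(a')},\quad G_{kj}^{(a)}=\sum_i\overline{y_{ki}^{(a)}}y_{ji}^{(a)}. \tag{2}$$

Here $B_{kj}$ acts diagonally on $\mathbb K^\nu$.

**Activation clocks.** Let $\tau(g)$ be the blow-up time of $\dot z=N(z)$, $z(0)=g$. For Gaussian $g$ it is almost surely finite, and its distribution function $F_\nu$ is continuous and strictly increasing [10, Appendix A2]. The clock of the pair $(k,i)$ is $\tau_{ki}=\tau(g_{ki})/\lambda_i$.

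Scan the pairs by increasing clock, accepting those whose atom and sector are both unused. Let $\mathcal M(\theta)$ be the matching built by time $\theta$, and let $\mathcal T_*$ be the set of accepted clocks. The greedy staircase is

$$T_*(\theta)=\sum_{(k,i)\in\mathcal M(\theta)}\lambda_i\mathbf E_i.$$

## 3 Finite initialization yields greedy matching [Appendix A3]

Set $\gamma_3=4/3$, and $\gamma_\nu=1-1/\nu$ for $\nu\ge4$. Define $\Theta_0$ by $pF_\nu(\Theta_0)=\log^3p$. Call a time $\theta$ *admissible* if either

- $\theta\le\Theta_0/\lambda$, or
- $\theta\le\Theta_0/\lambda_{\min}$ and $|\mathcal M(\theta)|\le H-2p/\log p$.

With high probability, the admissible times contain every greedy event when $H\ge p+2p/\log p$. In general they contain all but $O(p/\log p)$ events.

**Theorem 1 (Non-asymptotic greedy matching).** *Fix $\nu\ge3$ and $\bar\alpha>0$. There are $K$ and $p_0$ with the following property. Suppose $p\ge p_0$, $H\le\bar\alpha p$, $0<\delta\le1/(\kappa\log p)$ and*

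$$\sigma\le\lambda^{1/\nu}p^{-\gamma_\nu}\delta^K. \tag{3}$$

*Then, with probability at least $1-\delta-1/p$, every admissible $\theta$ satisfies*

$$\|\widehat T(\theta)-T_*(\theta)\|_F\le\delta\|T\|_F+2\lambda\,\mathbf 1\{\operatorname{dist}(\theta,\mathcal T_*)\le\delta\theta\}. \tag{4}$$

*Suppose also that $\sigma\le\lambda^{1/\nu}\delta^K/p$, which is automatic for $\nu=3$. Then on the same event GF realizes the greedy matching atom by atom. At every admissible $\theta$ where the indicator vanishes, $\widehat T_k$ is within $\delta\lambda_{\min}$ of $\lambda_i\mathbf E_i$ if $(k,i)\in\mathcal M(\theta)$, and within $\delta\lambda_{\min}$ of zero if $k$ is unmatched.*

**Proof idea.** The term $j=k$ in (2) damps each small atom at a rate of about $\sigma^\nu p^{\nu-1}$. Near the critical scale, fluctuations of this rate can reorder competing clocks. We therefore compare GF with a reference matching process that includes the damping.

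Only a sparse set of pairs can be accepted, and we compute the reference damping without those pairs. A rejected pair then has no influence on the process, which lets us bound how close it comes to winning.

A narrowly rejected pair leaves a large coordinate in its atom, so we give each atom its own error tolerance. These tolerances suffice because two very narrow contests are unlikely to be adjacent. Finally, the reference process and the original greedy process select almost the same sectors.

## 4 Large-system limit and the critical scale [Appendix A4]

Let all amplitudes equal $\lambda=\lambda(p)$, and let $H/p\to\alpha\in(0,\infty)$. The *edge exposure* at time $t$ is $s(t)=pF_\nu(\lambda\sigma^{\nu-2}t)$. The Random Edge curve is

$$\ell_\alpha(s)=\frac{(\alpha-1)e^{-(\alpha-1)s}}{\alpha-e^{-(\alpha-1)s}}\quad(\alpha\ne1),\qquad \ell_1(s)=\frac1{1+s}. \tag{5}$$

It is known that $1-|\mathcal M|/p$, as a function of $s$, converges to $\ell_\alpha$ in probability, uniformly on bounded intervals ([1]; [10, Proposition 1]).

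**Theorem 2 (Joint limit and converse).** *There is $K=K(\nu,\alpha)$ such that the following hold as $p\to\infty$.*

*(a) If $\sigma\le\lambda^{1/\nu}p^{-\gamma_\nu}\log^{-K}p$, then*

$$\sup_{t\ge0}\Big|\frac{2L(t)}{p\lambda^2}-\ell_\alpha(s(t))\Big|\xrightarrow{\ \mathbb P\ }0.$$

*(b) If $\sigma\ge\lambda^{1/\nu}p^{-1+1/\nu}\log^Kp$, this convergence fails, even on $\{t:s(t)\le s_0\}$ for any fixed $s_0>0$. More precisely, with probability tending to one:*

- *if $\sigma\le\lambda^{1/\nu}p^{-1/2}$, then $2L(t)/(p\lambda^2)\ge1-o(1)$ whenever $s(t)\le pF_\nu(1)$;*
- *if $\sigma>\lambda^{1/\nu}p^{-1/2}$, then $2L(0)/(p\lambda^2)\ge1+\alpha-o(1)$.*

For $\nu\ge4$, the critical scale is thus $\lambda^{1/\nu}p^{-1+1/\nu}$, up to powers of $\log p$.

## 5 Complex modular addition

Consider the tensor $\mathbf 1\{x_1+\dots+x_{\nu-1}=z\bmod p\}$. With $\varphi_r(x)=p^{-1/2}e^{2\pi\mathrm irx/p}$, Fourier inversion writes it as

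$$p^{\nu/2-1}\sum_r\varphi_r^{\otimes(\nu-1)}\otimes\overline{\varphi_r}.$$

Over $\mathbb C$ it is diagonal, with $\lambda^{1/\nu}=p^{1/2-1/\nu}$. Theorem 2 gives the following.

**Corollary 1 (Modular sums).** *For three or more summands, the Random Edge curve holds if $\sigma\le p^{-1/2}\log^{-K}p$. For two summands, it holds if $\sigma\le p^{-7/6}\log^{-K}p$. In both cases it fails if $\sigma\ge p^{-1/2}\log^Kp$.*

## 6 Discussion

**Results and significance.** Greedy matching describes unmodified GF at explicit polynomial initialization scales, with rank and width proportional to the dimension. For $\nu\ge4$, it remains valid until, up to logarithms, each atom's own damping delays learning.

**Limitations and open directions.** We do not determine the critical exponent for $\nu=3$. We only place it between $2/3$ and $4/3$. Heuristically, above $\sigma\approx\lambda^{1/3}/p$ two atoms can share a sector, and our method does not treat such events.

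The logarithmic window around the threshold also remains open. Theorem 2(b) concerns the time parametrization of [10] and does not exclude the same curve after a further time change. Theorem 1 assumes large $p$ and may omit the last $O(p/\log p)$ events, so it does not replace [10] in fixed dimension.

**AI use statement.** This paper was written by an AI model. The proofs have not been independently refereed.

---

## A1 Introduction: context and related work [Section 1]

**Prior work.** Incremental learning in CP models was studied in [6]. Ge et al. [5] prove deflation for symmetric fourth-order tensors, using polynomial width, regularization and reinitialization.

Ben Arous, Gerbelot and Piccolo [4] obtain a greedy selection rule for a fixed number of spikes in tensor PCA. Ren et al. [7] prove such a rule for shallow networks in dimension $d$, with at most $d^c$ teacher neurons and initialization $d^{-C}$, for a small $c$ and a large $C$. Zhou et al. [11] treat standard initialization for a modified flow, with polylogarithmic rank and width at least $d^3$.

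**Our contribution and differences.** From [10] we take the scalar flow, its invariants, the balance invariant, and the division of a capture into growth and locking. Comparing dynamical errors with the gaps of a greedy selection is also the strategy of [4, 7]. Sign symmetries are exploited in a different form in [11]. The stability of greedy matching under edge deletion is standard [3].

The additional ingredients here are the damped reference process, the atom-dependent tolerances, and a Gram estimate that is uniform over all small dampings. They show that, for $\nu\ge4$, the scale found formally in [9] is the threshold for the loss curve of [10].

## A2 Setup and diagonal targets: technical preliminaries [Section 2]

### A2.1 Conventions

Rescaling the weights reduces everything to $\lambda=1$. Put

$$n=\nu-2,\quad m=\nu-1,\quad P=p^{1/n},\quad S=\max(P,\sqrt p),$$

$$\epsilon=\sigma p^{\gamma_\nu},\quad \mu=\sigma^\nu,\quad\bar\mu=\mu/\epsilon,\quad\Lambda=\delta^{-1}+\log(1/\sigma).$$

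Constants $C$ depend only on $\nu$ and $\bar\alpha$, never on $K$. We write $x\lesssim y$ for $x\le\Lambda^Cy$. Condition (3) gives $\epsilon\le\Lambda^{-K/2}$ for large $p$. So for large $K$, any positive power of $\epsilon$ absorbs the factors hidden by $\lesssim$.

We have $P\le S\le p\le S^2$, $P^m=pP$ and $p^{\gamma_\nu}=S^{2m/\nu}$. Comparing exponents gives

$$\bar\mu p^2S^2\le\bar\mu S^{2m}\le\epsilon,\qquad \sigma^mp^2,\ \sigma^np,\ \sigma S\le\epsilon,\qquad \sigma^np\le\epsilon p^{-1/2}\ \text{ if }\nu\ge4. \tag{6}$$

### A2.2 The damped scalar flow

For $z\in\mathbb K^\nu$ set

$$q=|z|/\sqrt\nu,\qquad c=\operatorname{Re}\pi(z)/q^\nu\in[-1,1],\qquad r=1/(nq^n),\qquad\langle z\rangle=1+|z|.$$

Along $\dot z=\chi N(z)+\psi$ with $\chi\ge0$, we have

$$\Big|\frac{d\log q}{d\theta}-\chi cq^n\Big|\le\frac{|\psi|}{|z|},\qquad \dot c\ge\tfrac12\chi q^n(1-c)-C\frac{|\psi|}{|z|}\quad\text{if }c\ge\tfrac12. \tag{7}$$

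To see this, note that $N=\nabla\operatorname{Re}\pi$. For $\psi=0$ this gives $\dot q=\chi cq^m$ and $\dot c=\chi q^n(|N|^2q^{-2m}-\nu c^2)$. Now use $|N|^2\ge\nu|\pi|^{2m/\nu}$ and $1-c^{2/\nu}\ge2(1-c)/\nu$.

Banach's theorem [2] says that a symmetric multilinear form on a Euclidean space attains its norm on the diagonal. Applied to $\operatorname{Re}\pi$, it gives

$$\|DN(z)\|\le mq^n. \tag{8}$$

Define $R\asymp\sqrt{\log p}$ by $\mathbb P(|g|\ge R)=p^{-1}\log^{2\nu+3}p$, and choose $R_1=CR$ with $\mathbb P(|g|>R_1)\le p^{-5}$. Let $r_R$ be the value of $r$ at radius $R$, and put $\Theta=(1-1/\log p)r_R$.

By (7), $\tau(g)\ge r(g)$, and $\tau(g)\le r(g)/c(g)$ if $c(g)\ge1/2$. The event $\{|g|\ge(1+4/\log p)R\}$ has probability at least $C^{-1}p^{-1}\log^{2\nu+3}p$. The independent event $\{c(g)\ge1-1/\log p\}$ contains a spherical cap of measure $C^{-1}\log^{1-2\nu}p$. Hence

$$\Theta_0\le(1-2/\log p)r_R. \tag{9}$$

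All slow times below lie in $[0,2\kappa\Theta]$, an interval of length $\lesssim1$.

**Lemma 1 (One pair).** *Let $\chi=\lambda_i\mathbf 1_{\theta<f}$ with $\lambda_if\le2\Theta$. Let $\Gamma(\theta)$ be a measurable diagonal matrix over $\mathbb K$ with $\|\Gamma\|\le\sqrt\epsilon$. Consider $\dot w=\chi N(w)-\Gamma w$, $w(0)=g$, with $|g|\le R_1$, up to blow-up.*

*(a) If $|g|<R$ and $\lambda_if\le\Theta$, then $|w|\lesssim1$.*

*(b) There is $R_2=CR\ge2R_1$ such that $c(w)\ge0.98$ from the first time $|w|=R_2$ onward. For $\theta'\le\theta$,*

$$\exp\int_{\theta'}^\theta\chi q^n\lesssim\frac{\langle w(\theta)\rangle}{\langle w(\theta')\rangle},\qquad\int_0^\theta\chi q^{2n}\lesssim\langle w(\theta)\rangle^n. \tag{10}$$

*(c) Let $\dot y=\chi N(y)-\Gamma y+\psi$, $y(0)=g$, with $|\psi|\le\phi\langle y\rangle^m$. Put $\Phi=\int_0^\theta\phi$. If $\Phi\langle w(\theta)\rangle^n\le\Lambda^{-C}$ for a large enough $C$, then $|y-w|\lesssim\Phi\langle w\rangle^m$ on $[0,\theta]$.*

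*(d) Fix $\Gamma$ and $\theta_0\le f$. For $g$ Gaussian conditioned on $|g|\ge R$, and $u\ge1$,*

$$\mathbb P\big(|g|\le R_1,\ \text{no blow-up before }\theta_0,\ |w(\theta_0)|^n\ge u\big)\lesssim1/u.$$

**Proof.** (a) By (7), $\dot r\ge-\chi-n\sqrt\epsilon\,r$. Thus $r\ge r_R/(2\log p)$.

(b) Until $|w|=R_2$ we have $\int\chi q^n\le C$. Without damping, the differences $|w^{(a)}|^2-|w^{(a')}|^2$ and $\operatorname{Im}\pi$ are conserved, and $\operatorname{Re}\pi$ increases. Damping changes the differences by $o(R^2)$ and $\pi$ by $o(R^\nu)$.

At the hitting time, therefore, the differences are $O(R^2)$, $|\operatorname{Im}\pi|=O(R^\nu)$ and $\operatorname{Re}\pi\ge-O(R^\nu)$. The constants do not depend on $R_2/R$, so a large ratio forces $c\ge0.99$.

From then on, (7) gives $c\ge0.98$ and $\int\chi q^n(1-c)\le C$. So $\int\chi q^n$ equals the increment of $\log q$ up to $O(1)$. This proves the first bound in (10), which also implies $\langle w(\theta')\rangle\lesssim\langle w(\theta)\rangle$. For the second, integrate $\frac d{d\theta}q^n\ge\frac12\chi q^{2n}-n\sqrt\epsilon\,q^n$.

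(c) Work up to the first failure of $|y-w|\le\Lambda^{C'}\Phi\langle w\rangle^m$. By (8), the Lipschitz constant of $\chi N$ between $w$ and $y$ is at most

$$m\chi q(w)^n+C\chi\Lambda^{C'}\Phi\langle w\rangle^{2n}.$$

The second term has integral at most $1$, by (10) and the hypothesis. Hence errors grow between $\theta'$ and $\theta''$ by a factor $\lesssim(\langle w(\theta'')\rangle/\langle w(\theta')\rangle)^m$. Gronwall's inequality improves the assumed bound if $C'$ is large.

(d) Fix the direction of $g$, and write $x=|g|$ and $\xi=x\partial_xw$. Then $\dot\xi=(\chi DN-\Gamma)\xi$. The vector $w+n\lambda_i\theta N(w)$ has the same initial value. It solves the same equation up to the term $n\lambda_i\theta(\Gamma N-DN\,\Gamma w)$. By (8) and (10), it differs from $\xi$ by $\lesssim\sqrt\epsilon\langle w\rangle^m$. Thus at $\theta_0$,

$$x\partial_x|w|^2=2|w|^2+2n\nu\lambda_i\theta_0cq^\nu+O\big(\Lambda^C\sqrt\epsilon\langle w\rangle^\nu\big).$$

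Consider the set $\{x\in[R,R_1]:R_2<|w(\theta_0)|<\infty\}$. On it, $c\ge0.98$, and $\lambda_i\theta_0\gtrsim1$ by the inequality in (a). Consequently $1\lesssim-\partial_x|w|^{-n}\lesssim1$ there.

Every component of this set, except possibly the first, starts at $|w|=R_2$. If it reaches $2R_2$, it has length $\gtrsim1$, so there are $\lesssim1$ such components. Each contributes length $\lesssim1/u$ to the event, and the conditional density of $x$ is at most $CR$. This proves (d) for $u\ge(2R_2)^n$, and smaller $u$ is trivial. Blow-up exactly at $\theta_0$ has probability zero, by the same bound at earlier times. ∎

## A3 Finite initialization yields greedy matching: proof and details [Section 3]

### A3.1 The reference process

Call $(k,i)$ a *contender* if $|g_{ki}|\ge R$, and a *bulk pair* otherwise. Let $\mathcal E$ be the set of contenders. Put $g^\circ_{ki}=g_{ki}$ for bulk pairs. For contenders, let $g_{ki}^\circ$ be a fresh Gaussian conditioned on having norm below $R$. The array $g^\circ$ is i.i.d. and independent of $(g_{ki}\mathbf 1_{|g_{ki}|\ge R})$.

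Let $\chi_i=\lambda_i\mathbf 1_{\theta<f_i}$, where $f_i$ is the closing time of sector $i$, determined below. Starting from $g^\circ$, evolve all pairs by

$$\dot w^\circ_{ki}=\chi_iN(w^\circ_{ki})-\Gamma_k^\circ w^\circ_{ki},\qquad \Gamma_k^\circ=\mu B_{kk}^\circ.$$

Here $G^\circ$ and $B^\circ$ are formed from $w^\circ$ as in (2).

Each contender $e=(k,i)$ also carries a trajectory $w_e$. It starts at $g_e$ and uses the same $\chi_i$ and $\Gamma_k^\circ$. The rules are as follows.

- If $w_e$ blows up while $k$ is unmatched and $i$ is open, accept $e$. Set the matching time $t_k$ and the closing time $f_i$ to the current time. Break ties by index.
- A sector still open at time $\Theta/\lambda_i$ *expires*, and closes unmatched.
- Stop $w_e$ at $t_e=t_k\wedge f_i$, where $t_k=\infty$ for atoms that are never matched. If $e$ was not accepted, call it *rejected* and put $Y_e=\langle w_e(t_e)\rangle$.

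Let $\theta_{\rm end}$ be the first expiry time, or $\kappa\Theta$ if there is none. Deleting rejected contenders does not change the process.

Lemma 1(a) gives $|w^\circ|\lesssim1$ and $\|\Gamma_k^\circ\|\lesssim\mu p^m\le\epsilon$. For a suitable $\omega_0=\Lambda^C\mu p^m$, every contender with $|g_e|\le R_1$ satisfies

$$t_e\le\tau_e+\omega_0,\qquad\text{and}\qquad|t_e-\tau_e|\le\omega_0\ \text{ if }e\text{ is accepted}. \tag{11}$$

Indeed, compare the damped and undamped trajectories by Lemma 1(c), in either order, until $|w|^{-n}=\Lambda^C\mu p^m$. They then have comparable norms and $c\ge0.95$. By (7), each blows up within a further time $C\kappa|w|^{-n}$ unless it is stopped.

**Lemma 2 (Properties of the reference process).** *With probability at least $1-\delta/2-1/p$, the following hold.*

*(a) All $|g_{ki}|\le R_1$, all degrees of $\mathcal E$ are $\lesssim1$, and $\sum_eY_e^n\lesssim p$. Also $Y_eY_{e'}\lesssim P$ for distinct rejected contenders that share a vertex or are joined by a contender.*

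*(b) At every expiry, at most $p/\log p$ atoms are unmatched.*

*(c) Let $w_{ki}[\Gamma]$ solve the equation of Lemma 1 with data $g_{ki}^\circ$ and $\chi_i$. Simultaneously for all $k\ne j$, all $a,\theta,\theta'$, and all $\Gamma,\Gamma'$ allowed in that lemma,*

$$\Big|\sum_i\overline{w_{ki}[\Gamma]^{(a)}(\theta)}\;w_{ji}[\Gamma']^{(a)}(\theta')\Big|\lesssim\sqrt p.$$

*(d) If $\nu=4$, then $X^\circ_{ki}=\mu\sum_{j\ne k}\mathbf 1_{\theta<t_j}B^\circ_{kj}w^\circ_{ji}$ satisfies $\int|X_{ki}^\circ|\lesssim\mu p^2$ for all $k,i$.*

**Proof.** (a) The first two claims follow from a union bound and Chernoff's inequality. Condition on $\mathcal E$ and delete $e,e'$. The dampings and stopping times of the resulting process are independent of $g_e,g_{e'}$. They agree with the original ones if both pairs are rejected. Lemma 1(d) gives

$$\mathbb P(e,e'\text{ rejected},\ Y_e^n\ge u,\ Y_{e'}^n\ge u')\lesssim1/(uu').$$

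The bound for a single pair is likewise $\lesssim1/u$. Summing over dyadic scales bounds the probability of $(Y_eY_{e'})^n\ge u$ by $\lesssim\log(2u)/u$.

There are $\lesssim p$ contenders and $\lesssim p$ relevant couples $(e,e')$. A union bound gives the product bound and $\max Y_e^n\lesssim p$. Markov's inequality for the truncated sum gives $\sum Y_e^n\lesssim p$.

(b) Delete the contenders of sector $i$. The set of atoms unmatched at time $\Theta/\lambda_i$ is then independent of $(g_{ki}\mathbf 1_{|g_{ki}|\ge R})_k$. If $i$ expires in the original process, the deletion changes nothing. By (9) and (11), none of those atoms then has $\tau(g_{ki})\le\Theta_0$. For at least $p/\log p$ atoms, this has probability at most $e^{-\log^2p}$.

(c) Multiply the coordinates of each $g_{ki}^\circ$ by uniform random signs with product $1$, independently over pairs. This preserves the law of $g^\circ$ and leaves $\Gamma^\circ,t_k,f_i$ unchanged. It multiplies $w_{ki}[\Gamma]$ by the same signs. Conditionally on everything else, the displayed sum is a Rademacher sum.

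Let $\mathcal G,\mathcal G'$ be the primitives of $\Gamma,\Gamma'$. The function $e^{\mathcal G'-\mathcal G}w[\Gamma']$ solves the equation for $w[\Gamma]$ with forcing $\lesssim\|\mathcal G-\mathcal G'\|_\infty$. By Lemma 1(c), $w[\Gamma](\theta)$ is Lipschitz in $(\mathcal G,\theta)$ with constant $\lesssim1$. Our sums thus have subgaussian increments of size $\lesssim\sqrt p$ times the distance between parameters.

The primitives are uniformly Lipschitz, so the parameter set has covering numbers with $\log\mathcal N(x)\lesssim1/x$. We use Dudley's inequality [8, Theorem 8.1.6]. For a process whose increments have subgaussian norm at most $L_0$ times the distance, it bounds the oscillation by

$$CL_0\Big(\int_0^{\rm diam}\sqrt{\log\mathcal N(x)}\,dx+u\operatorname{diam}\Big)$$

with probability at least $1-2e^{-u^2}$. Take $u=\log p$, and use Hoeffding's inequality at one base point.

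(d) Condition also on the signs in row $k$. The summands $\xi_j=\mathbf 1_{\theta<t_j}B^\circ_{kj}w^\circ_{ji}$ are then independent. In each monomial of $\xi_j$, every mode of row $j$ occurs once. Its mean vanishes unless all four occur in column $i$, so $|\mathbb E\xi_j|\lesssim1$.

With $d=\lceil\log p\rceil$, the Khintchine and Hölder inequalities give $\|\xi_j\|_{L^d}\lesssim p^{3/2}$. Symmetrization and Khintchine's inequality give

$$\Big\|\sum_j(\xi_j-\mathbb E\xi_j)\Big\|_{L^d}\le C\sqrt d\Big(\sum_j\|\xi_j\|_{L^d}^2\Big)^{1/2}\lesssim p^2.$$

Integrate in time, then apply Markov's inequality and a union bound. ∎

The argument for (b) also applies to the original clocks. It shows that, with high probability, $\mathcal M(\Theta_0/\lambda_{\min})$ covers all sectors or all but $p/\log p$ atoms. This justifies the remark before Theorem 1.

### A3.2 Tracking the reference process

Work on the event of Lemma 2. Relabel so that the accepted pairs are $(j,j)$, $j\in J$, and give the remaining atoms and sectors disjoint labels. Put

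$$Q_j=|y_{jj}|,\qquad h_{ki}=y_{ki}\mathbf 1_{k\ne i},\qquad\rho_i=\lambda_i-\mu\pi(y_{ii}),\qquad\Gamma_k=\mu B_{kk},$$

with $y_{jj}=0$ for $j\notin J$. Let $\widetilde G$ be the Gram matrix formed from $h$. Equation (2) becomes

$$\dot y_{ki}=\lambda_iN(y_{ki})-\Gamma_ky_{ki}-X_{ki}-\mathbf 1_{i\ne k}\,\mu B_{ki}y_{ii},\qquad X_{ki}=\mu\sum_{j\ne k}B_{kj}h_{ji}. \tag{12}$$

Fix $\eta=\Lambda^{-C_\eta}$ and a small constant $c_1$. Let $\theta_j^-$ be the first time $Q_j=(p/\eta)^{1/n}$. Let $\theta_j^+$ be the first time $\mu q(y_{jj})^\nu=c_1\lambda_j$. Atom $j$ is *dormant* before $\theta_j^-$ and *active* afterwards.

Set $Y_{ki}=1$ unless $(k,i)$ is a rejected contender. For off-diagonal pairs define

$$b_{ki}=Y_{ki}+\epsilon^{-1/2}\sigma^nY_{ik}^m,$$

and set $b_{ki}=1$ for all other indices. Finally put

$$Z_j=\max_lb_{lj},\qquad A_j=p+PZ_j^n,\qquad\beta_k(\theta)=1+\sum_{\substack{(k,i)\text{ rejected}\\ \theta_i^-<\theta\wedge\theta_k^-}}Y_{ki}^n.$$

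The quantity $\beta_k/p$ is the error tolerance of atom $k$. It grows only when $k$ loses a contest.

**Proposition 1 (Tracking).** *Let $\theta_*\le\theta_{\rm end}$. Truncate all times and integrals at $\theta_*$, and write $\beta_k=\beta_k(\theta_*)$. The following hold on $[0,\theta_*]$.*

*(I) $|h_{ki}|\lesssim Y_{ki}$ while $k$ is dormant, and $|h_{ki}|\lesssim b_{ki}$ afterwards. Also $\int_0^{\theta_k^-\wedge\theta_i^-}|h_{ki}|^n\lesssim1$.*

*(II) $|\widetilde G_{kj}|\lesssim S$ for $k\ne j$.*

*(III) $\mu Q_j^\nu\le C$ and $\int_0^{\theta_j^+}Q_j^n\lesssim1$. After $\theta_j^-$, $Q_j\ge P$. After $\theta_j^+$, $\min_a|y_{jj}^{(a)}|\gtrsim1/\sigma$.*

*(IV) $|\theta_j^--t_j|\le C\kappa\eta\beta_j/p$, $\ \theta_j^+-\theta_j^-\le C\kappa\eta/p$, and $\int_{\theta_j^+}^{\theta_*}|\rho_j|\le\eta/p$.*

**Proof.** By continuity, it suffices to assume these bounds relaxed by a factor $2$, for all terminal times up to $\theta_*$, and to derive the stated bounds.

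We write $\lesssim_0$ when the hidden exponent comes only from Lemmas 1 and 2. These exponents are fixed first. We then choose $C_\eta$, then the exponents in (I)–(III), and finally $K$.

**Step 1: sums and cross terms.** By (6), $b_{ki}\le Y_{ki}+Y_{ik}$, and $b_{ki}\le2Y_{ki}$ if $\nu\ge4$. Lemma 2(a) gives $b_{ki}\lesssim_0P$, and each row and column has $\lesssim_01$ entries with $b>2$. It also gives $b_{ki}b_{k'i'}\lesssim_0P$ for different pairs with a common label, unless $(k',i')=(i,k)$. Therefore

$$\begin{gathered}\sum_lb_{li}^n,\ \sum_lb_{kl}^n,\ \sum_jZ_j^n,\ \sum_k\beta_k\lesssim_0p,\qquad\sum_jA_j\lesssim p^2,\\ \sum_lb_{kl}b_{il}\lesssim_0p,\qquad\sum_lb_{li}b_{lk}^m\lesssim A_k\lesssim pP,\qquad\sum_jb_{ji}b_{kj}^m\lesssim pP\qquad(i\ne k).\end{gathered} \tag{13}$$

For $i=k$, the last two sums are $\lesssim pP^2$.

Since $|G_{kj}|\lesssim S+Q_j|h_{kj}|+Q_k|h_{jk}|$, we have $|X_{ki}|\lesssim X^1_{ki}+X^2_{ki}+X^3_{ki}$, where

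$$X^1_{ki}=\mu S^m\sum_j|h_{ji}|,\quad X^2_{ki}=\mu\sum_jQ_j^m|h_{kj}|^m|h_{ji}|,\quad X^3_{ki}=\mu Q_k^m\sum_j|h_{jk}|^m|h_{ji}|. \tag{14}$$

By (6) and (13),

$$X^1_{ki}\lesssim\begin{cases}\epsilon/p,&\nu\ne4,\\ \epsilon/\sqrt p,&\nu=4,\end{cases}\qquad X^3_{ki}\lesssim\mu Q_k^mA_k\ \ (i\ne k),\qquad X^3_{kk}\lesssim\frac\epsilon pQ_k^m. \tag{15}$$

By (III), $\int_0^{\theta_j^-}Q_j^m\lesssim P$ and $\int_0^{\theta_j^+}Q_j^m\lesssim1/\sigma$. Hence $\int_0^{\theta_k^-}X^3_{ki}\lesssim\epsilon/p$ for $i\ne k$. Likewise, dormant atoms $j$ contribute $\lesssim\mu pP^2\le\epsilon/p$ to $\int X^2_{ki}$. The one exception is $i=k$ with $k$ active, where they contribute $\lesssim\epsilon$.

**Step 2: active atoms.** For $i\ne k$, write $\dot h_{ki}=-\Gamma_kh_{ki}+\psi_{ki}$. By (12),

$$|\psi_{ki}|\le C|h_{ki}|^m+\Lambda^C\big(X^1_{ki}+X^2_{ki}+X^3_{ki}+(\sigma S)^m+\mu Q_iQ_k^m|h_{ik}|^m\big). \tag{16}$$

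Let $U_k(\theta,\theta')=\exp(-\int_{\theta'}^\theta\min_a\Gamma_k^{(a)})$ for $\theta_k^-\le\theta'\le\theta$. The damping is nonnegative, and it is $\gtrsim\sigma^{-n}$ after $\theta_k^+$. Splitting integrals at $\theta_k^+$ gives

$$\int U_k\,d\theta'\le C\kappa\eta/p,\qquad\int\mu Q_k^m(\theta')U_k\,d\theta'\lesssim\sigma^m,\qquad\int\mu Q_k^m(\theta)U_k\,d\theta\lesssim\sigma^m. \tag{17}$$

Define $W_{ki}=\int_{\theta_k^-}^{\theta_*}\mu Q_k^m|h_{ki}|$. Note that $\int_{\theta_k^+}^{\theta_*}|h_{ki}|\lesssim W_{ki}/\sigma$. Variation of constants and (17) give $W_{ki}\lesssim\sigma^m(b_{ki}+\int_{\theta_k^-}^{\theta_*}|\psi_{ki}|)$. Split the first term of (16) at $\theta_k^+$ and the last at $\theta_i^+$. This yields

$$W_{ki}\lesssim\sigma^m\Big(b_{ki}+\int X^2_{ki}\Big)+\mu\sum_{l\ne k}b_{li}b_{lk}^m+\sigma^n\big(b_{ki}^nW_{ki}+b_{ik}^nW_{ik}\big). \tag{18}$$

Let $M$ be the maximum of $W_{ki}/(\sigma^mb_{ki}+\bar\mu A_k)$. By (6) and (13),

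$$\int X^2_{ki}\lesssim\epsilon+M(\sigma^mpP+\bar\mu p^2P^2)\lesssim\epsilon(1+M),$$

$$\sigma^nb_{ki}^n\lesssim\epsilon,\qquad\sigma^nb_{ik}^nW_{ik}\lesssim M\sigma^nZ_k^n(\sigma^mP+\bar\mu pP)\lesssim\epsilon M\bar\mu A_k.$$

So (18) gives $M\lesssim1+\epsilon M$, and therefore

$$W_{ki}\lesssim\sigma^mb_{ki}+\bar\mu A_k. \tag{19}$$

Substituting into (14), we obtain

$$\int X^2_{ki}\lesssim\epsilon\ \ (i\ne k),\qquad\int X^2_{kk}\lesssim\epsilon P,\qquad\int_0^{\theta_k^-}X^2_{ki}\lesssim\frac{\epsilon\beta_k}p\ \ (\text{all }i). \tag{20}$$

For the last bound, sum $Y_{kj}^mW_{ji}$ over the atoms $j$ activated before $k$. Bulk pairs $(k,j)$ contribute $\lesssim\sigma^mp+\bar\mu p^2\lesssim\epsilon/p$. For a rejected pair with $Y=Y_{kj}$, we have

$$b_{ji}Y^m\lesssim(P+\epsilon^{-1/2}\sigma^npP^2)Y^n,\qquad A_jY^m\lesssim pP^2Y^n.$$

Its contribution is thus $\lesssim\epsilon Y^n/p$.

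Finally, (16), (17) and (20) give, for active $k$,

$$|h_{ki}|\le|h_{ki}(\theta_k^-)|+\frac{C\kappa\eta}p\sup|h_{ki}|^m+\Lambda^C(\epsilon+\sigma^nb_{ik}^m),$$

where the supremum is over the active times so far. Here $\sigma^nb_{ik}^m\lesssim\sqrt\epsilon\,b_{ki}$ and $b_{ki}^n\lesssim_0p$. Steps 4 and 5 will give $|h_{ki}(\theta_k^-)|\lesssim_0Y_{ki}$. For large $C_\eta$, continuity then yields $|h_{ki}|\lesssim_0b_{ki}$, the active part of (I).

**Step 3: cancellation in a captured sector.** Let $k$ be dormant and $i\ne k$. Write $G_{ki}=\overline{h_{ki}}\,y_{ii}+V$, so that $|V|\le|\widetilde G_{ki}|+Q_k|h_{ik}|$. Expanding $B_{ki}$ in (12) gives

$$\dot h_{ki}=\rho_iN(h_{ki})-\Gamma_kh_{ki}-X_{ki}-X'_{ki},\qquad|X'_{ki}|\le u_{ki}|h_{ki}|^n+v_{ki}, \tag{21}$$

with $u_{ki}=C\mu Q_i^m|V|$ and $v_{ki}=C\mu Q_i|V|^m$. Integrals of $u$ and $v$ always stop at $\theta_k^-$.

Before $\theta_i^+$, (III) gives

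$$\int u_{ki}\lesssim\sigma^mSb_{ik},\qquad\int v_{ki}\lesssim\mu(S^m+P^mb_{ik}^m).$$

After $\theta_i^+$, use $|\widetilde G_{ki}|\lesssim\sum_lb_{kl}|h_{il}|$ and (19) to get

$$\int u_{ki}\lesssim\sum_lb_{kl}W_{il}+PW_{ik}\lesssim\sigma^m(p+Pb_{ik})+\bar\mu pA_i.$$

Since $\sigma|\widetilde G_{ki}|\le1$, the integral of $v_{ki}$ there obeys the same bound with the extra term $\sigma^nP^mb_{ik}^nW_{ik}\lesssim\epsilon b_{ik}^n/p$. Altogether,

$$\int u_{ki}\lesssim\frac{\epsilon P}p,\qquad\int(u_{ki}+v_{ki})\lesssim\frac\epsilon p(b_{ik}^n+Z_i^n),\qquad\int_0^{\theta_i^-}(u_{ki}+v_{ki})\lesssim\frac\epsilon pY_{ik}^n. \tag{22}$$

**Step 4: bulk pairs of dormant atoms.** Put $d_i=\int|\rho_i-\chi_i|$. Up to $\theta_i^-\wedge f_i$, this integral is $\lesssim\mu P^2\le\epsilon/p$. In general, (IV) gives $d_i\lesssim_0\eta\beta_i/p$.

For bulk pairs let $\Delta_{ki}=\sup_{\theta\le\theta_k^-}|h_{ki}-w^\circ_{ki}|$, and put $\Delta_{ki}=0$ otherwise. A bullet denotes summation over an index. Define

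$$D_k=\int_0^{\theta_k^-}\|\Gamma_k-\Gamma_k^\circ\|,\qquad I_{ki}=\int_0^{\theta_k^-}|X_{ki}|\langle y_{ki}\rangle^{-m}.$$

Both are $\lesssim\epsilon$, by (15), (20) and the bound $\|\Gamma_k\|\lesssim\mu S^{2m}$ for dormant $k$. Lemma 1(c) gives

$$\Delta_{ki}\lesssim_0d_i+D_k+I_{ki}+\int(u_{ki}+v_{ki}). \tag{23}$$

In particular $\Delta_{ki}\le1$, which proves (I) for bulk pairs of dormant atoms.

We now sharpen this. By (I) and (III), $\sum_{i:(k,i)\in\mathcal E}\int_0^{\theta_k^-}\langle y_{ki}\rangle^n\lesssim\beta_k$. Also $\langle y\rangle^2/S^2\lesssim\langle y\rangle^n/p$ whenever $|y|\lesssim P$. Hence

$$D_k\lesssim\mu S^{2n}\Big(\Delta_{k\bullet}+\sum_{i:(k,i)\in\mathcal E}\int_0^{\theta_k^-}\langle y_{ki}\rangle^2\Big)\lesssim\frac\epsilon p(\Delta_{k\bullet}+\beta_k). \tag{24}$$

We claim that, for every pair,

$$I_{ki}\lesssim\frac\epsilon p\big(\beta_k+\Delta_{k\bullet}+\Delta_{\bullet i}+\Delta_{\bullet\bullet}/p\big). \tag{25}$$

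The terms $X^2$ and $X^3$ satisfy this by Steps 1 and 2, and so does $X^1$ if $\nu\ne4$.

For $\nu=4$ we have $S=P=\sqrt p$ and $\mu p^2\le\epsilon/p$. We transform $X_{ki}$ into $X^\circ_{ki}$ in four moves. Apart from terms bounded by $X^2+X^3$, their integrated costs are as follows.

1. Drop the active atoms $j$. Since $S\lesssim Q_j$, this costs $\lesssim\sum_jW_{ji}\lesssim\epsilon/p$.
2. Replace $G$ by $\widetilde G$. By (III) and Cauchy–Schwarz, this costs $\lesssim\mu S^2\sum_jY_{ji}(Y_{kj}+Y_{jk})\lesssim\mu p^2$.
3. Replace $\widetilde G$ by $G^\circ$ and $h_{ji}$ by $w_{ji}^\circ$, noting that $|G^\circ_{kj}|\lesssim S$ by Lemma 2(c). Contenders $(j,i)$ cost $\lesssim\mu PS^3=\mu p^2$. The other terms cost $\lesssim\mu S^2\sum_j(\Delta_{k\bullet}+\Delta_{j\bullet}+\beta_k+\beta_j)+\mu S^3\Delta_{\bullet i}$.
4. Replace $\mathbf 1_{\theta<\theta_j^-}$ by $\mathbf 1_{\theta<t_j}$. By (IV), this costs $\lesssim\mu S^3$.

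Lemma 2(d) now proves (25).

Insert (22), (24) and (25) into (23). Summing over both indices gives $\Delta_{\bullet\bullet}\lesssim p+\epsilon\Delta_{\bullet\bullet}$, so $\Delta_{\bullet\bullet}\lesssim p$. Summing over $i$ then gives $\Delta_{k\bullet}\lesssim\beta_k$. If $\theta_*\le\theta_i^-\wedge f_i$, summing over $k$ gives $\Delta_{\bullet i}\lesssim1$. Applying these bounds with terminal time $\theta$, we conclude that

$$\int_0^\theta\Big(\|\Gamma_k-\Gamma_k^\circ\|+\frac{|X_{ki}|}{\langle y_{ki}\rangle^m}\Big)\lesssim\frac{\epsilon\beta_k(\theta)}p\qquad\text{for }\theta\le\theta_k^-\wedge\theta_i^-\wedge f_i. \tag{26}$$

**Step 5: contenders.**

*Accepted pairs.* Let $\theta'$ be the first time $|w_{jj}|=\frac12(p/(\eta\beta_j))^{1/n}$. This level exceeds $R_2$, so $t_j-\theta'\le C\kappa\eta\beta_j/p$. By (26) and Lemma 1(c),

$$|y_{jj}-w_{jj}|\lesssim\epsilon\langle w_{jj}\rangle\qquad\text{up to }\theta'\wedge\theta_j^-.$$

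So at $\theta'$ the atom is still dormant and $c(y_{jj})\ge0.97$. By (10), $\int_0^{\theta'}Q_j^n\lesssim_01$.

From $\theta'$ on, write $\dot y_{jj}=\rho_jN(y_{jj})+\psi$. Then

$$|\psi|\lesssim\mu\|h_j\|^2(S+Q_j)^{2n}Q_j+X^1_{jj}+X^2_{jj}+X^3_{jj}\lesssim\epsilon Q_j^m+X^2_{jj}. \tag{27}$$

By (20) and (III), $\int X^2_{jj}/Q_j\lesssim\epsilon$ as long as $Q_j\ge1$. Before $\theta_j^+$ we have $|\rho_j-\lambda_j|\le c_1\lambda_j$. For small $c_1$, (7) therefore keeps $c\ge0.9$ and gives

$$\frac{d\log q}{d\theta}\ge\tfrac12\lambda_jq^n-\Lambda^CX^2_{jj}/Q_j.$$

Thus $Q_j$ never falls by a factor $2$. From any level $Q$ it reaches $\theta_j^+$ within time $C\kappa Q^{-n}$. Also $\int_{\theta'}^{\theta_j^+}Q_j^n\le C\kappa\log(1/\sigma)$. This proves (III) up to $\theta_j^+$ and the first two bounds of (IV).

After $\theta_j^+$, we have

$$\big|\dot\rho_j+\mu|N(y_{jj})|^2\rho_j\big|\lesssim\sigma|\psi|,\qquad\mu|N(y_{jj})|^2\gtrsim\sigma^{-n}.$$

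By (27), $\rho_j$ is within $\Lambda^C\epsilon$ of the segment from $\rho_j(\theta_j^+)$ to $0$. Hence

$$\tfrac12c_1\lambda_j\le|\mu\pi(y_{jj})|\le2\lambda_j,\qquad|\rho_j|\le2\lambda_j,\qquad|\rho_j|\lesssim\epsilon\ \text{ after }\theta_j^++\eta/p. \tag{28}$$

GF conserves $G_{jj}^{(a)}-G_{jj}^{(a')}$, because $\frac d{dt}\|u_j^{(a)}\|^2=2\operatorname{Re}\langle T-\widehat T,\widehat T_j\rangle$ does not depend on $a$. So the numbers $|y_{jj}^{(a)}|^2$ differ by $\lesssim S^2\le\epsilon\sigma^{-2}$. Together with (28), this completes (III).

Integrating the equation for $\rho_j$, and using the first bound in (27), gives

$$\int_{\theta_j^+}^{\theta_*}|\rho_j|\lesssim\sigma^n+\sigma^m\int_{\theta_j^+}^{\theta_*}|\psi|\lesssim\sigma^n+\sigma\sum_ib_{ji}W_{ji}+\sigma^mP+\frac\epsilon p\lesssim\frac\epsilon p.$$

This completes (IV).

*Rejected pairs.* Let $e=(k,i)$ be rejected, and put $\theta_e=\theta_k^-\wedge\theta_i^-$. Define

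$$\beta=\beta_k(\theta_e)+\beta_i(\theta_e)+Y_{ik}^n,$$

with $\beta_i=1$ if $i\notin J$. The pair $e$ does not occur in this sum. Every pair that does occur is adjacent to $e$ or joined to it by $(i,i)$. Lemma 2(a) therefore gives $\beta Y_e^n\lesssim_0p$.

Up to $\theta_e\wedge t_e$, equations (21), (22) and (26) show that Lemma 1(c) applies with $\Phi\lesssim\epsilon\beta/p$. On that interval, $|h_e|\le2\langle w_e\rangle\lesssim_0Y_e$.

No sector expires before $\theta_{\rm end}$. Applying (IV) with terminal time $\theta_e$ thus gives $(\theta_e-t_e)_+\lesssim_0\eta Y_e^{-n}$. The other bounds in (IV) then give

$$\int_{\theta_e\wedge t_e}^{\theta_k^-}|\rho_i|\lesssim_0\eta Y_e^{-n}.$$

On this interval, (21) implies

$$\frac d{d\theta}|h_e|\le C|\rho_i||h_e|^m+|X_e|+u_e|h_e|^n+v_e.$$

The last three terms integrate to $\lesssim\epsilon Y_e$, by (15), (20), (22) and $Y_e^{n-1}\lesssim p/P$. For large $C_\eta$, continuity gives $|h_e|\lesssim_0Y_e$ up to $\theta_k^-$. The integral bound in (I) follows from (10) and the bound on $\theta_e-t_e$. This completes (I).

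**Step 6: the Gram bound.** For $\nu=3$ we have $S=p$, so (II) follows from the improved bounds (I) and from (13). Assume $\nu\ge4$.

*Dormant rows.* If $k$ has narrowly lost sector $j$, then atom $j$ responds strongly to row $k$. We absorb this response into the damping of $k$.

For each rejected $(k,j)$ with $j\in J$, define a diagonal matrix $\zeta_j$. It vanishes up to $\theta_j^-$, and afterwards solves $\dot\zeta_j=-\Gamma_j\zeta_j+\mu B_{jk}$. While $k$ is dormant and $j$ is active, $|G_{jk}|\lesssim SQ_j$. So (17) gives $\|\zeta_j\|\lesssim(\sigma S)^m$, and

$$\widetilde\Gamma_k:=\Gamma_k-\mu\sum_jB_{kj}\zeta_j\qquad\text{satisfies}\qquad\|\widetilde\Gamma_k\|\lesssim\mu S^{2m}\le\epsilon.$$

Extend $\widetilde\Gamma_k$ by zero after $\theta_k^-$.

Fix a bulk pair $(k,i)$ and put $h'_{ji}=h_{ji}+\zeta_jh_{ki}$. Equation (21) remains true with $\widetilde\Gamma_k$ in place of $\Gamma_k$, if each summand $B_{kj}h_{ji}$ of $X_{ki}$ is replaced by $B_{kj}h'_{ji}$. We have $|h'_{ji}|\lesssim b_{ji}$. By Steps 1 and 2, the modified cross term has integral

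$$\lesssim\epsilon p^{-1/2}+\sum_{j:(k,j)\text{ rejected}}Y_{kj}^mW'_{ji},\qquad W'_{ji}=\int_{\theta_j^-}^{\theta_k^-}\mu Q_j^m|h'_{ji}|.$$

By construction,

$$\dot h'_{ji}=-\Gamma_jh'_{ji}+(\psi_{ji}+\mu B_{jk}h_{ki})+\zeta_j\dot h_{ki}.$$

The bracket is $\psi_{ji}$ with the summand of atom $k$ removed from $X_{ji}$. Also $\int_0^{\theta_k^-}|\dot h_{ki}|\lesssim1$. The derivation of (18) now gives

$$W'_{ji}\lesssim\sigma^mb_{ji}+\mu\sum_{l\ne j,k}b_{li}b_{lj}^m+\sigma^np\max W.$$

Multiply by $Y_{kj}^m$, and use $Y_{kj}b_{ji}\lesssim P$ and $Y_{kj}b_{lj}\lesssim P$ for $l\ne k$. By (6) and (19),

$$Y_{kj}^mW'_{ji}\lesssim\sigma^mpP+\mu p^2P+\sigma^np\,(\sigma^mpP^2+\bar\mu p^2P^2)\lesssim\epsilon p^{-1/2}.$$

Lemma 1(c), (22) and $\sum_id_i\lesssim_0\eta$ therefore yield

$$\sum_{i:(k,i)\text{ bulk}}\big|h_{ki}-w_{ki}[\widetilde\Gamma_k]\big|\le\sqrt p\qquad(\theta\le\theta_k^-). \tag{29}$$

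*Active rows.* We claim that

$$\sum_{i:(k,i)\text{ bulk}}\Big|h_{ki}(\theta)-e^{-\int_{\theta_k^-}^\theta\Gamma_k}h_{ki}(\theta_k^-)\Big|\le\sum_{i:(k,i)\text{ bulk}}\int U_k|\psi_{ki}|\le\sqrt p. \tag{30}$$

By (17), the first term of (16) contributes $\lesssim_0\eta$. The remaining terms other than $X^2$ contribute

$$\lesssim\epsilon\sqrt p+\sigma^mpA_k+\sigma^npP\lesssim\epsilon\sqrt p.$$

Dormant atoms contribute $\lesssim\epsilon$ through $X^2$.

For an active atom $j$, (16) gives $\sum_i|\psi_{ji}|\lesssim p^2$ pointwise. On any interval of length at most $1/p$ where $j$ is active, variation of constants then gives $\sum_i\int\mu Q_j^m|h_{ji}|\lesssim\sigma^mp$.

Cut $[\theta_k^-,\theta]$ into consecutive intervals of length $1/p$. The suprema of $U_k(\theta,\cdot)$ over them have bounded sum, because $\theta_k^+-\theta_k^-\le1/p$ and the later damping exceeds $p$. Active atoms thus contribute $\lesssim\sigma^mp\sum_jb_{kj}^m\lesssim\epsilon P$. This proves (30).

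By (29) and (30), the bulk part of every row is within $2\sqrt p$, in $\ell^1$, of a row from Lemma 2(c) multiplied in each mode by a scalar in $[0,1]$. Bulk entries are $\lesssim_01$. The columns containing a contender of $k$ or $j$ contribute $\lesssim_0P$ to $\widetilde G_{kj}$. Hence $|\widetilde G_{kj}|\lesssim_0\sqrt p$, which proves (II) and closes the argument. ∎

### A3.3 Completion of the proof of Theorem 1

**Step 1: the output.** A dormant atom has $\|\widehat T_k\|_F\lesssim(\sigma S)^\nu\le\epsilon/p$.

Expand an active atom according to the set of modes in which its coordinate $y_{jj}$ is used. The full set gives $\mu\pi(y_{jj})\mathbf E_j$, and the empty set gives norm $\lesssim\epsilon/p$. Any other fixed set gives terms of norm $\lesssim\sigma S\le\epsilon$, which are orthogonal for different $j$.

By (11), (IV) and (28), there is a deterministic $\omega$ with $\omega_0\le\omega\lesssim_0\eta$ and the following property up to $\theta_{\rm end}$. Atom $j$ is dormant before $\tau_{jj}-\omega$, and $|\rho_j|\lesssim\epsilon$ after $\tau_{jj}+\omega$. Thus

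$$\Big\|\widehat T(\theta)-\sum_{j\in J:\ \tau_{jj}\le\theta}\lambda_j\mathbf E_j\Big\|_F\le\Lambda^C\epsilon\sqrt p+2\sqrt{N_\theta}, \tag{31}$$

where $N_\theta$ counts the $j\in J$ with $|\tau_{jj}-\theta|\le\omega$.

**Step 2: near ties.** We have $\tau(xg)=x^{-n}\tau(g)$, and $\tau(g)\gtrsim_01$ for $|g|\le R_1$. Given $\mathcal E$, the contender clocks are therefore independent with densities $\lesssim_01$ on this event.

Let $\mathcal B$ be the set of contenders having an adjacent contender whose clock is within $2\omega_0$. Let $N_*$ be the largest number of contender clocks in an interval of length $4\omega$. Count couples of close clocks and apply Markov's inequality. Outside an event of probability $\delta/2$, we get $N_*(N_*-1)\lesssim_0p^2\omega$, and

$$|\mathcal B|\lesssim p\omega_0\lesssim\epsilon p,\qquad(N_*-1)_+\lesssim_0p\sqrt\eta. \tag{32}$$

**Step 3: comparison of the matchings.** Let $\theta<\theta_{\rm end}-\omega$. Take the graph of pairs with clock at most $\theta$, and delete the rejected members of $\mathcal B$. We claim that its greedy matching is $\{(j,j):\tau_{jj}\le\theta\}$.

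It suffices to show that every other edge $e$ has an accepted neighbor with a smaller clock. If $e$ is a contender, (11) gives an accepted neighbor with clock at most $\tau_e+2\omega_0$. Since $e\notin\mathcal B$, that clock is below $\tau_e$. If $e=(k,i)$ is a bulk pair, then $\tau_e\ge r_R/\lambda_i>\Theta/\lambda_i+\omega_0$. Sector $i$ has not expired, so it was matched by time $\Theta/\lambda_i$, and (11) applies again.

Deleting one edge changes the set of greedily matched vertices by at most two [3]. Indeed, the earliest edge in each component of the symmetric difference must be the deleted one, so there is at most one alternating path or cycle. Consequently,

$$\Big\|T_*(\theta)-\sum_{j\in J:\ \tau_{jj}\le\theta}\lambda_j\mathbf E_j\Big\|_F^2\le2|\mathcal B|. \tag{33}$$

**Step 4: the time range.** Every admissible $\theta$ satisfies $\theta+2\omega<\theta_{\rm end}$. Suppose otherwise. By (9), $\theta_{\rm end}$ is then an expiry time and $\theta>\Theta_0$. Lemma 2(b), Step 3 and (32) give

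$$|\mathcal M(\theta)|\ge|\mathcal M(\theta_{\rm end}-2\omega)|\ge H-\frac p{\log p}-N_*-2|\mathcal B|>H-\frac{2p}{\log p}.$$

This contradicts admissibility.

**Step 5: conclusion.** We have $\|T\|_F\ge\sqrt p/\kappa$. For large $C_\eta$ and $K$, (31)–(33) bound the left side of (4) by $\frac\delta2\|T\|_F+2\cdot\mathbf 1_{N_\theta\ge1}$.

If $\mathcal B\ne\varnothing$, then $1\lesssim\epsilon p$ by (32), so the last term is at most $\frac\delta2\|T\|_F$. If $\mathcal B=\varnothing$, the two matchings agree up to $\theta+\omega$. In that case $N_\theta\ge1$ implies $\operatorname{dist}(\theta,\mathcal T_*)\le\omega\le\delta\theta$. This proves (4).

If $\sigma p\le\delta^K$, then $\sigma p\le\Lambda^{-K/2}$ and $|\mathcal B|\lesssim(\sigma p)^\nu$, so $\mathcal B$ is empty. The statement about individual atoms follows from Step 1. ∎

## A4 Large-system limit and the critical scale: proofs [Section 4]

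Again take $\lambda=1$.

### A4.1 Proof of Theorem 2(a)

Apply Theorem 1 with $\delta=1/\log p$. It gives $2L/p=1-|\mathcal M|/p+o(1)$, uniformly for $s\le\log^3p$. The Random Edge limit then gives convergence on every bounded exposure interval.

The loss is nonincreasing. It also satisfies $2L\ge(p-H)_+$, because a flattening of $\widehat T$ has rank at most $H$, whereas that of $T$ has $p$ unit singular values. Since $\ell_\alpha(s)$ decreases to $(1-\alpha)_+$, the convergence is uniform over all times. ∎

### A4.2 Proof of Theorem 2(b)

In this subsection $\lesssim$ hides powers of $\log p$ that do not depend on $K$. With probability tending to one, all $|g_{ki}|\le R_1$, and every initial Gram matrix is within $C\sqrt{p\log p}$ of $pI$ entrywise.

**Large initialization.** Suppose $\sigma^2p>1$. At time zero,

$$\|\widehat T\|_F^2=(1+o(1))H(\sigma^2p)^\nu,\qquad|\langle T,\widehat T\rangle|\lesssim p^2\sigma^\nu\le\sqrt p\,(\sigma^2p)^\nu.$$

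Hence $2L(0)/p\ge1+\alpha-o(1)$.

Now suppose $\sigma^2p\le1$ and $\Xi:=\mu p^m\ge\log^{\nu K}p$. We show that all coordinates remain $\lesssim\sigma$ for $t\le\sigma^{-n}$, that is, for $s(t)\le pF_\nu(1)$. This gives $|\langle T,\widehat T\rangle|\lesssim p^2\sigma^\nu\le\sqrt p$, and thus $2L/p\ge1-o(1)$.

**Step 1: removing the damping.** Write $u_k^{(a)}=\varsigma_k^{(a)}v_k^{(a)}$, where

$$\frac{d\varsigma_k^{(a)}}{dt}=-\varsigma_k^{(a)}\prod_{a'\ne a}\|u_k^{(a')}\|^2,\qquad\varsigma_k^{(a)}(0)=\sigma.$$

Put $\chi_k^{(a)}=\prod_{a'\ne a}\varsigma_k^{(a')}/\varsigma_k^{(a)}$. Let $\mathsf C^{(a)}(v)$ be the Gram matrix of the vectors $v_k^{(a)}$, divided by $p$ and with its diagonal set to zero. Let $\mathsf M^{(a)}(v)$ be the entrywise product of $\mathsf C^{(a')}(v)$ over $a'\ne a$. Then

$$\frac{dv_{ki}}{dt}=\chi_k\Big(N(v_{ki})-p^m\sum_j\mathsf M_{kj}(v)\,\pi(\varsigma_j)\,v_{ji}\Big). \tag{34}$$

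Work while all $\|v_k^{(a)}\|^2\in[p/2,2p]$. We claim that

$$\varsigma_k^{(a)}\asymp\varsigma(t):=(\sigma^{-2m}+p^mt)^{-1/(2m)}.$$

Since $\Xi\le p^{n/2}$, we have $p\varsigma^2\ge C^{-1}\sigma^2p^{1/2+1/(2m)}$ for $t\le\sigma^{-n}$. This dominates the conserved differences $\|u_k^{(a)}\|^2-\|u_k^{(a')}\|^2=O(\sigma^2\sqrt{p\log p})$. So, as long as the claim holds, the scales of an atom in different modes agree within a factor $3$. Then $\frac d{dt}(\varsigma_k^{(a)})^{-2m}\asymp p^m$, and the claim persists by continuity.

In particular, $\chi_k\le C\varsigma^n$, and

$$\int_0^{\sigma^{-n}}\varsigma^n\,dt\le2\vartheta,\qquad\vartheta:=\Xi^{-n/(2m)},\qquad\int_0^{\sigma^{-n}}p^m\varsigma^{2m}\,dt\le C\log p. \tag{35}$$

For large $K$, $\vartheta$ is smaller than any prescribed negative power of $\log p$.

**Step 2: the uncoupled flow.** Let $dz_{ki}/dt=\chi_kN(z_{ki})$ with $z_{ki}(0)=g_{ki}$. Picard iteration expands $z_{ki}^{(a)}$ into monomials in $g_{ki},\overline{g_{ki}}$ of degrees $1+nd$, $d\ge0$. Their coefficients depend on $k$ and $t$, but not on $i$. Comparison with $dx/dt=C\varsigma^nx^m$ bounds the sum of the coefficients at level $d$, each maximized over $k$, by $(C\vartheta)^d$.

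Condition on all $|g_{ki}|\le R_1$. Each monomial is centered, by the sign symmetry used in Lemma 2(c). Dividing it by $R_1^{1+nd}$ gives an $H\times p$ matrix with independent centered entries bounded by $1$. Such a matrix has operator norm at most $C\sqrt p$ with probability $1-O(e^{-p})$ [8, Theorem 4.4.5]. By Hoeffding's inequality, rows $k\ne j$ of any two such matrices have inner product $\lesssim\sqrt p$.

Take a union bound over $d\le\log p$, and use trivial bounds for larger $d$. Uniformly over the possible coefficients, in every mode,

$$|z_{ki}-g_{ki}|\lesssim\vartheta,\qquad\|z\|_{\rm op}\lesssim\sqrt p,\qquad\max_{k,j}|\mathsf C_{kj}(z)|\lesssim p^{-1/2}. \tag{36}$$

We also have $\mathbb E\operatorname{tr}\mathsf M(g)^4=O(1/p)$ before conditioning. Indeed, the modes are independent, closed walks on four distinct atoms contribute $O(p^{4-3m})$, and the other walks contribute $O(p^{3-2m})$. Thus $\|\mathsf M(g)\|_{\rm op}\le p^{-1/8}$ with probability tending to one.

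**Step 3: the coupling.** Let $\Delta=v-z$, and set

$$x_1=\max_{k,a}\|\Delta_k^{(a)}\|,\qquad x_2=p^{-1/2}\max_a\|\Delta^{(a)}\|_{\rm op}.$$

Assume $x_1\le\log^{C_1}p$ and $x_2\le\log^{-C_1}p$, with $C_1$ chosen before $K$. Then $\|v\|_{\rm op}\lesssim\sqrt p$. The matrix $\mathsf C(v)-\mathsf C(z)$ has entries at most $Cx_1/\sqrt p$ and row norms $\lesssim x_2$.

Expand two factors of $\mathsf M(v)$ around $z$, and bound the other factors by constants. Every row of $\mathsf M(v)$ then has norm

$$\lesssim p^{-1/2}(1+x_2+x_1x_2)\lesssim p^{-1/2},$$

with an exponent independent of $C_1$. All entries of $v$ and $z$ are $\lesssim1$, so the Lipschitz constant of $\chi_kN$ has integral $\lesssim\vartheta$. Equations (34) and (35) and Gronwall's inequality give $x_1\le\log^{C_0}p$, with $C_0$ independent of $C_1$. Choose $C_1=C_0+1$.

For the operator norm, we have $\|v-g\|_F\lesssim\vartheta p+\sqrt p$. The entries of $\mathsf C(v)$ and $\mathsf C(g)$ are $\lesssim p^{-1/2}$. Hence

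$$\|\mathsf M(v)-\mathsf M(g)\|_F\lesssim p^{-1/2}\max_a\|\mathsf C^{(a)}(v)-\mathsf C^{(a)}(g)\|_F\lesssim\vartheta+p^{-1/2}.$$

Also $\|N(v)-N(z)\|_F\lesssim\|\Delta\|_F\lesssim\sqrt p$. Integrating the difference of the equations for $v$ and $z$ gives $x_2\lesssim\vartheta+p^{-1/8}$. For large $K$, this improves the assumed bound on $x_2$.

Finally, $\|v_k^{(a)}-g_k^{(a)}\|=o(\sqrt p)$, which improves the assumption of Step 1. All the bounds therefore hold up to $t=\sigma^{-n}$. Every coordinate of $u$ is at most $\sigma(|z_{ki}|+x_1)\lesssim\sigma$, as required. ∎
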